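# ONE-PASS DENSITY ESTIMATION BY REPEATED B-SPLINE PROJECTION

Claude

*Autonomous unpublished manuscript*

The bi-orthogonal density estimator of Cui, Kirkby, and Nguyen (2019) replaces a sample by B-spline coefficients. If the observations are discarded while more keep arriving, reducing the bandwidth requires moving the old estimate to a new grid. We determine the effect of doing so by orthogonal projection, for splines of degree $p\ge1$ with a knot at the origin and deterministic bandwidths. Suppose the density has $p+5/3$ derivatives in a weighted Sobolev sense. Then every nonincreasing bandwidth sequence that is asymptotically optimal for the full-sample estimator gives a one-pass estimator with *strictly smaller* asymptotic risk. If the grid changes at a regular pace, about $h^{-\nu}$ times before bandwidth $h$ is reached, we obtain the exact asymptotic risk and the sharp smoothness threshold for the gain. There is a transition at $\nu=2$. For linear splines, the risk ratio tends to $13/15$ when $\nu>2$ and to $1/5$ when $\nu<2$.

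## 1. INTRODUCTION

Density estimators that are updated one observation at a time go back to Wolverton and Wagner (1969) and Yamato (1971). They smooth each observation with the bandwidth in force on its arrival, so early observations remain oversmoothed. With a second-order kernel and bandwidths $cn^{-1/5}$, this multiplies the variance by $5/6$ and the bias by $5/3$. The best mean integrated squared error (MISE) rises by about six percent. Hall and Patil (1994) study how far such losses can be reduced in wider classes of on-line estimators.

More recent one-pass methods store basis coefficients. Quan and Lin (2024) attain optimal rates under a memory constraint by appending basis functions. Yi, Wang, and Zhao (2026) enlarge a spline space in a way that preserves the current fit.

Cui, Kirkby, and Nguyen (2019) project the empirical measure onto uniform splines, and they recommend the resulting data reduction for high-frequency applications. However, the optimal bandwidth shrinks as data accumulate, and uniform spline spaces with nearby bandwidths are not nested. A user who has kept only the coefficients must transfer them to each new grid. The dual basis offers an obvious way to do this, namely to project again. Each projection alters the estimate, and their number grows without bound. How accurate is the estimate that results? To our knowledge, this question has not been studied.

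Our answer has three parts.

1. Under a mild smoothness condition, the estimator obtains at least the variance reduction of a recursive estimator, while its leading bias is that of the *last* grid alone. It therefore improves on the full-sample estimator at the latter's best bandwidth.

2. For regularly paced grid changes, we find the exact asymptotic variance. Very frequent projections preserve the noise, while less frequent ones reduce its order of magnitude. The order is smallest when the reciprocal bandwidth runs through an arithmetic progression.

3. For each pace, we find the exact Sobolev exponent at which the accumulated projection errors become negligible. Below it, they can destroy the rate of convergence.

Related effects are known outside statistics. Spline Galerkin methods for transport equations have twice the usual order of accuracy (Thomée and Wendroff, 1974). Repeated projection between meshes is analyzed by Dupont (1982) and by Morton, Priestley, and Süli (1988). That sufficiently frequent projections lose no energy is the Zeno effect (Misra and Sudarshan, 1977). Our upper bound on the bias follows the stability and consistency scheme of the numerical literature. The variance requires following a point mass at all frequencies, which we do by representing products of spline projections through a Markov chain.

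Sections 1.1 and 1.2 fix notation. Section 2 states the results, Section 3 compares bandwidth schedules, and Section 4 gives the Markov chain representation. Section 5 concludes, and the remaining proofs are in the Appendix.

### 1.1. The Full-Sample Estimator

Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R$. Throughout, $p\ge1$, $r=p+1$, and $\|\cdot\|$ is the $L^2(\mathbb R)$ norm. For a resolution $a=1/h$, let $\mathcal M_a$ be the space of square integrable splines of degree $p$ with simple knots at $\mathbb Z/a$. Let $\{\varphi_{a,k}\}$ be its B-spline basis, $\{\widetilde\varphi_{a,k}\}$ the dual basis, and $P_a$ the orthogonal projection onto $\mathcal M_a$. The reproducing kernel and the bi-orthogonal estimator are

$$P_a\delta_x:=\sum_k\widetilde\varphi_{a,k}(x)\varphi_{a,k},\qquad \bar f^a_N:=\frac1N\sum_{n\le N}P_a\delta_{X_n}.$$

For $f$ in the Sobolev space $H^r$, put $B:=2\zeta(2r)(2\pi)^{-2r}\|f^{(r)}\|^2$. As $a\to\infty$,

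$$\|f-P_af\|^2\sim Ba^{-2r},\qquad \int f(x)\|P_a\delta_x\|^2dx\sim a. \tag{1}$$

Consequently,

$$M_N^*:=\inf_{a>0}\mathrm{MISE}(\bar f_N^a)\sim(2r+1)B(a_N^*)^{-2r},\qquad a_N^*:=(2rBN)^{1/(2r+1)}. \tag{2}$$

Such expansions are standard (see Unser and Daubechies, 1997; Huang, 1999), and a short proof is in the Appendix. We use $M_N^*$ as the benchmark, since the bandwidth in Cui et al. (2019) minimizes an upper bound on the MISE.

### 1.2. Aliasing Weights

Write $\hat g(y)=\int g(x)e^{-2\pi ixy}dx$ and $e_y(x)=e^{2\pi ixy}$. For real $t$, define a probability distribution $w(t)$ on $\mathbb Z$ by

$$w_k(t):=\frac{(t+k)^{-2r}}{\sum_{l\in\mathbb Z}(t+l)^{-2r}},$$

extended by continuity to integer $t$. Denote its mean by $\mu(t)$ and its variance by $\sigma^2(t)$. Since $r\ge2$, both $t+\mu(t)$ and $\sigma^2(t)$ are smooth and 1-periodic.

## 2. ONE-PASS PROJECTED DENSITY ESTIMATOR

Given resolutions $a_1\le a_2\le\cdots$, which we call a *schedule*, set $f_0=0$ and

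$$f_n:=\frac{n-1}{n}P_{a_n}f_{n-1}+\frac1nP_{a_n}\delta_{X_n}. \tag{3}$$

The update uses only $X_n$ and the coefficients of $f_{n-1}$. A constant schedule gives the full-sample estimator. In general,

$$f_N=\frac1N\sum_{n\le N}\Pi_{n,N}\delta_{X_n},\qquad \Pi_{n,N}:=P_{a_N}\cdots P_{a_{n+1}}P_{a_n}. \tag{4}$$

We write $\mathrm{MISE}(f_N)=\mathrm{ISB}_N+\mathrm{IV}_N$, where $\mathrm{ISB}_N=\|\mathbb Ef_N-f\|^2$ and $\mathrm{IV}_N=\mathbb E\|f_N-\mathbb Ef_N\|^2$. Smoothness is measured in the space $\mathcal W^s$ with norm $\|g\|_{(s)}:=\sum_{j=0}^2\|x^jg\|_{H^s}$.

**Assumption 1.** The schedule is deterministic and nondecreasing, and $a_n\sim cn^\gamma$ for some $c>0$ and $0<\gamma<1/r$.

### 2.1. Theoretical Properties

The first result places no condition on how often the grid changes.

**PROPOSITION 2.1.** *Let Assumption 1 hold, and let $f\in\mathcal W^s$ with $s=2r^2/(2r-1)$. Then*

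$$\mathrm{ISB}_N\sim Ba_N^{-2r},\qquad \mathrm{IV}_N\le\frac{1+o(1)}{1+\gamma}\cdot\frac{a_N}{N}.$$

Note that $2r^2/(2r-1)\le p+5/3$. The propositions of this section are proved in the Appendix.

### 2.2. Integrated Variance and Bias

Exact results depend on the pace of the grid changes.

**Assumption 2.** For some $\nu>0$ and $\kappa>0$, the distinct values $b_1<b_2<\cdots$ of the schedule satisfy $b_{j+1}-b_j\sim\kappa b_j^{1-\nu}$. Moreover, $a_n=cn^\gamma+O(a_n^{1-\nu})$.

The number of grid changes up to time $N$ is then of order $a_N^\nu$. Changing the grid at every observation, $a_n=cn^\gamma$, gives $\nu=1/\gamma>2$. Rounding to integers, $a_n=\lceil cn^\gamma\rceil$, gives $\nu=\kappa=1$. Put

$$q:=\max\{0,\ \min(\nu,2-\nu)\}.$$

*2.2.1. Integrated Variance.* Two functions enter the constants. For $\nu<2$, let

$$D(x):=\sum_{k\ne0}\frac{1-\cos2\pi kx}{k^{2r}},\qquad 
D_\nu(x):=\begin{cases}2\zeta(2r)/\kappa,&0<\nu<1,\\ D(\kappa x)/\kappa,&\nu=1,\\ 4\pi^2\zeta(2r-2)\,\kappa x^2,&1<\nu<2.\end{cases}$$

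For linear splines, $D(x)=\frac23\pi^4x^2(1-x)^2$ on $[0,1]$. For $\nu=2$, let $t(\cdot)$ solve $t'=-t-\mu(t)$ with $t(0)=\omega$, and set

$$\Sigma(\omega,\rho):=\int_0^{\log\rho}\sigma^2(t(z))\exp\Big(2\int_0^z\mu'(t(z'))\,dz'\Big)dz .$$

**PROPOSITION 2.2.** *Let Assumptions 1 and 2 hold, and let $f$ be continuous with $x^2f(x)\to0$ as $|x|\to\infty$. Then*

$$\mathrm{IV}_N\sim v\,\frac{a_N^{1-q/(2r)}}{N},$$

*where $v\in(0,\infty)$ is given as follows.*

*(i) If $\nu>2$, then $v=1/(1+\gamma)$.*

*(ii) If $\nu=2$, then*

$$v=\int_0^1u^\gamma\int_{-1/2}^{1/2}\int f(x)\,e^{-4\pi^2\kappa x^2\Sigma(\omega,u^{-\gamma})}dx\,d\omega\,du .$$

*(iii) If $\nu<2$, then*

$$v=2\Gamma\Big(1+\frac1{2r}\Big)\Big(r-\frac q2\Big)^{\frac1{2r}}\int_0^1\big(u^{-\gamma(2r-q)}-1\big)^{-\frac1{2r}}du\int f(x)D_\nu(x)^{-\frac1{2r}}dx .$$

*2.2.2. Integrated Squared Bias.* Define

$$s_\nu:=\frac{2r^2}{2r-q}\quad(\nu<1),\qquad s_\nu:=\max\Big\{\frac{2r^2}{2r-q},\ r+\frac12\Big\}\quad(\nu\ge1).$$

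**PROPOSITION 2.3.** *Let Assumptions 1 and 2 hold.*

*(i) If $f\in\mathcal W^{s_\nu}$, then $\mathrm{ISB}_N\sim Ba_N^{-2r}$.*

*(ii) If $r\le s<s_\nu$, then some compactly supported density $f\in H^s$ has $\limsup_Na_N^{2r}\,\mathrm{ISB}_N=\infty$.*

Taking $\nu=1$ shows that the smoothness exponent in Proposition 2.1 cannot be lowered.

**Remark 1.** Histograms ($p=0$) lie outside our proofs, but they provide a check. Passing from $m$ to $m+1$ bins on $[0,1]$ moves the fraction $(k+1)/(m+1)$ of bin $k$ into bin $k+1$, for $0\le k<m$. This is the classical degree elevation of Bernstein polynomials (Farin, 2002). Repeating it indefinitely turns the histogram into the estimator of Vitale (1975). Formally setting $r=\nu=\kappa=1$ and $\rho=\infty$ in Lemma A.3(ii) gives Vitale's variance factor $\{m/(4\pi x(1-x))\}^{1/2}$.

## 3. BANDWIDTH SCHEDULES

The following comparisons follow by substituting Propositions 2.1–2.3 into (2), using $a_N^*/N=2rB(a_N^*)^{-2r}$.

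**COROLLARY 3.1.** *Let Assumption 1 hold.*

*(i) If $a_n\sim a_n^*$ and $f\in\mathcal W^{2r^2/(2r-1)}$, then*

$$\limsup_N\frac{\mathrm{MISE}(f_N)}{M_N^*}\le\frac1{2r+1}+\frac r{r+1}<1 .$$

*(ii) If $a_n\sim a_n^*$, Assumption 2 holds, and $f\in\mathcal W^{s_\nu}$, then this ratio converges. Its limit is the bound in (i) for $\nu>2$, $(1+2rv)/(2r+1)$ for $\nu=2$, and $1/(2r+1)$ for $\nu<2$.*

*(iii) If $a_n=\lceil cn^\gamma\rceil$ with $\gamma=2r/(4r^2+2r-1)$, and $f\in\mathcal W^{s_1}$, then $\mathrm{MISE}(f_N)\asymp N^{-4r^2/(4r^2+2r-1)}=o(M_N^*)$.*

*(iv) If Assumption 2 holds, $\gamma=1/(2r+1)$, and $r\le s<s_\nu$, then $\limsup_N\mathrm{MISE}(f_N)/M_N^*=\infty$ for some compactly supported density in $H^s$.*

When $\nu<2$, part (ii) says that $\mathrm{MISE}(f_N)\sim\|f-P_{a_N}f\|^2$. No element of $\mathcal M_{a_N}$ is closer to $f$ than $P_{a_N}f$, so the limit $1/(2r+1)$ is the best possible on that grid. For linear splines, part (iii) improves the rate from $N^{-4/5}$ to $N^{-16/19}$.

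TABLE 1. Linear splines with $a_n\sim a_n^*$

| Pace | Order of $N\cdot\mathrm{IV}_N$ | Limit of $\mathrm{MISE}(f_N)/M_N^*$ | $s_\nu$ |
|---|---|---|---|
| $0<\nu<1$ | $a_N^{1-\nu/4}$ | $1/5$ | $8/(4-\nu)$ |
| $\nu=1$ | $a_N^{3/4}$ | $1/5$ | $8/3$ |
| $1<\nu<2$ | $a_N^{(2+\nu)/4}$ | $1/5$ | $\max\{8/(2+\nu),\,5/2\}$ |
| $\nu=2$ | $a_N$ | $(1+4v)/5$ | $5/2$ |
| $\nu>2$ | $a_N$ | $13/15$ | $5/2$ |

**Remark 2.** The gains come from smoothness beyond $H^r$, which the full-sample estimator cannot exploit. The exponent in (iii) is the usual $2s/(2s+1)$ at $s=s_1$, so there is no conflict with minimax theory. The limit $1/(2r+1)$ is approached slowly, because the remaining variance has relative order $a_N^{-q/(2r)}$. We make no claim about moderate sample sizes.

## 4. FREQUENCY SPACE APPROACH

The Fourier formula for a single projection is classical (de Boor, DeVore, and Ron, 1994). For splines it is a conditional expectation, so a product of projections is a Gibbs sampler for the measure $y^{-2r}dy$.

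**PROPOSITION 4.1.** *Let $\alpha_0,\dots,\alpha_L>0$. Starting from $Y_0=y$, draw $K_i$ from $w(Y_i/\alpha_i)$ given the past, and put*

$$Z_i=Y_i+\alpha_iK_i,\qquad Y_{i+1}=Y_i-(\alpha_{i+1}-\alpha_i)K_i. \tag{5}$$

*The law of $Z_L$ depends on $y$ only modulo $\alpha_0$. For $g\in L^2$ and almost every $y$,*

$$(P_{\alpha_0}\cdots P_{\alpha_L}g)^{\wedge}(y)=\mathbb E_y\big[(Z_L/y)^r\,\hat g(Z_L)\big]. \tag{6}$$

**Proof.** The B-spline with knots $0,1/a,\dots,r/a$ has transform proportional to $\{(1-e^{-2\pi iy/a})/y\}^r$, which is bounded away from zero on $[-a/2,a/2]$. Hence $g\in L^2$ lies in $\mathcal M_a$ exactly when $y^r\hat g(y)$ is $a$-periodic.

The map $g\mapsto m=y^r\hat g$ is unitary onto $L^2(y^{-2r}dy)$. In that space, projection onto the $a$-periodic functions is the weighted average

$$m\mapsto\sum_kw_k(y/a)\,m(y+ka).$$

This is the transition operator that draws $z$ from $y+a\mathbb Z$ with probability proportional to $z^{-2r}$. In (5) we have $Y_{i+1}=Z_i-\alpha_{i+1}K_i$, so $Z_{i+1}$ is drawn in this way from $Z_i+\alpha_{i+1}\mathbb Z$. Composing the operators gives (6). The expectation converges absolutely almost everywhere because they are positive contractions. ∎

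## 5. CONCLUSIONS AND FUTURE RESEARCH

For the schedules considered here, discarding the data and projecting the estimate onto each new grid lowers the asymptotic risk of the bi-orthogonal estimator, provided the density has a fraction of a derivative to spare. The pace of the grid changes determines both that fraction and the size of the gain. Our analysis uses deterministic schedules and the untruncated basis on $\mathbb R$. Data-driven schedules, truncation of the basis, and finite-sample performance remain to be studied.

## APPENDIX A: Proofs

Constants $C$ may depend on $r$, the schedule, and any fixed function under discussion.

For $k\ne0$ we have $w_k(t)=w_0(t)\,t^{2r}(t+k)^{-2r}$, where $w_0$ is smooth and positive on $[-3/4,3/4]$. Uniformly on that interval and in $k\neq0$,

$$w_k(t)\asymp\frac{t^{2r}}{k^{2r}},\qquad w_k(t)=\frac{t^{2r}}{k^{2r}}(1+O(t)),\qquad |w_k'(t)|\le C\frac{|t|^{2r-1}}{k^{2r}}. \tag{A.1}$$

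The function $\sum_{k\ne0}k(t+k)^{-2r}$ is odd, with derivative $-4r\zeta(2r)$ at zero. Thus, on the same interval,

$$\mu(t)=-4r\zeta(2r)\,t^{2r+1}(1+O(t)),\qquad \sigma^2(t)\le Ct^{2r}. \tag{A.2}$$

Given two values $a\le a'$ of the schedule, we relabel its distinct values in $[a,a']$ as $a=b_0<\dots<b_J=a'$ and write

$$\Delta_j=b_{j+1}-b_j,\qquad \Pi=P_{b_J}\cdots P_{b_0},\qquad V_F(a,a')=\int F(x)\|\Pi\delta_x\|^2dx .$$

By (4), independence, and $\|\Pi f\|\le\|f\|$,

$$\mathrm{IV}_N=\frac1{N^2}\sum_{n\le N}V_f(a_n,a_N)+O(1/N). \tag{A.3}$$

**Proof of (1) and (2).** Let $\hat g=\hat f\,1_{[-a/2,a/2]}$, so that $\|f-g\|=o(a^{-r})$. By (6), (A.1), and dominated convergence,

$$\|g-P_ag\|^2=\int(1-w_0(y/a))|\hat g(y)|^2dy\sim Ba^{-2r}.$$

Next, $\|P_a\delta_x\|^2/a$ is a fixed bounded 1-periodic function of $ax$, with mean $\langle\varphi_{1,0},\widetilde\varphi_{1,0}\rangle=1$. The Riemann–Lebesgue lemma for periodic functions gives the second part of (1), for every density $f$.

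For (2), it remains to exclude bounded resolutions $a\le\bar a$. Since $f^{(r)}\ne0$ in $L^2$, some interval shorter than $1/\bar a$ contains two disjoint intervals on neither of which $f$ is a polynomial of degree at most $p$. One of the two contains no knot. Hence $\inf_{a\le\bar a}\|f-P_af\|>0$. ∎

**LEMMA A.1.** *Let $a\ge1$ and $\Delta>0$, and let $\hat g$ be supported in $[-a/2,a/2]$. Then*

$$\|P_{a+\Delta}(P_ag-g)\|\le Ca^{-2r}\big(\|g\|_{(2r)}+\Delta^r\|g\|_{(r)}\big).$$

*If $\Delta\le1$, then also*

$$\|P_{a+\Delta}(P_ag-g)\|\le C\big(\Delta^2a^{-2r}\|g\|_{(2r)}+\Delta a^{-2r-1}\|g\|_{(2r+1)}\big).$$

**Proof.** For $k\ne0$, define $\hat g_k(y)=w_k(y/a)(2\pi iy)^{-r}\hat g(y)$. For $|y|\le a/2$, formula (6) gives

$$(P_ag)^\wedge(y+ka)=(y+ka)^rw_k(y/a)y^{-r}\hat g(y).$$

Since the weights sum to one, $P_ag-g=\sum_{k\ne0}\partial^r\{(e_{ka}-1)g_k\}$.

For $\phi\in H^r$, the functions $\partial^r\phi$ and $\partial^r(e_{k(a+\Delta)}\phi)$ have the same inner product with any $\psi\in\mathcal M_{a+\Delta}$, because $y^r\hat\psi$ is $(a+\Delta)$-periodic. Therefore

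$$P_{a+\Delta}(P_ag-g)=P_{a+\Delta}\sum_{k\ne0}\partial^r\{(e_{-k\Delta}-1)g_k\}. \tag{A.4}$$

By (A.1), $|\hat g_k|\le C(ka)^{-2r}|y|^r|\hat g|$. The $k$th term in (A.4) has norm at most $C\|(|y|+|k|\Delta)^r\hat g_k\|$. Since $\sum_{k\neq0}|k|^{-r}<\infty$, the first bound follows.

For $\Delta\le1$, write $e_{-k\Delta}(x)-1=-2\pi ik\Delta x+\varrho_k(x)$, where $|\varrho_k^{(j)}(x)|\le C|k|^r\Delta^2(1+x^2)$ for $0\le j\le r$. The sum in (A.4) becomes

$$-2\pi i\Delta\,\partial^r(xg_*)+\sum_{k\ne0}\partial^r(\varrho_kg_k),\qquad \hat g_*(y):=\mu(y/a)(2\pi iy)^{-r}\hat g(y).$$

On $[-1/2,1/2]$, the function $w_k(t)/t^{2r}$ has $C^2$ norm $O(k^{-2r})$, and $\mu(t)/t^{2r+1}$ is smooth. Hence

$$\|g_k\|_{(r)}\le C(ka)^{-2r}\|g\|_{(2r)},\qquad \|g_*\|_{(r)}\le Ca^{-2r-1}\|g\|_{(2r+1)}.$$

Leibniz's rule and summation over $k$ give the second bound. ∎

**Proof of Propositions 2.1 and 2.3(i).** Projections are contractions, so $V_f(a_n,a_N)\le V_f(a_n,a_n)\sim a_n$. The variance bound follows from (A.3).

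For the bias, let $1\le\Omega\le a/2$ and $\hat g(y)=\chi(y/\Omega)\hat f(y)$. Here $\chi$ is smooth, supported in $[-1,1]$, and equal to one near zero. For $r\le s\le2r$ and $s\le m\le 2r+1$,

$$\|f-g\|\le C\Omega^{-s}\|f\|_{(s)},\qquad\|g\|_{(m)}\le C\Omega^{m-s}\|f\|_{(s)}.$$

We have the telescoping identity

$$\Pi g-P_{a'}g=\sum_{j<J}P_{b_J}\cdots P_{b_{j+1}}(P_{b_j}g-g).$$

Apply the first bound of Lemma A.1 when $\Delta_j>1$ and the second otherwise. This gives

$$\frac{\|\Pi f-P_{a'}f\|}{C\|f\|_{(s)}}\le\Omega^{-s}\Big(1+\Omega^{2r}\sum_j\frac{\min(\Delta_j^2,1)}{b_j^{2r}}+\Omega^{2r+1}\sum_{\Delta_j\le1}\frac{\Delta_j}{b_j^{2r+1}}\Big)+\sum_j\frac{\Delta_j^r}{b_j^{2r}}. \tag{A.5}$$

Assumption 1 implies $\max_j\Delta_j/b_j\to0$ as $a\to\infty$. Comparison with integrals gives the following bounds, uniformly in $a'$.

- The first sum is $O(a^{1-2r})$. Under Assumption 2 it is $O(a^{q-2r})$.
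- The second sum is $O(a^{-2r})$. Under Assumption 2 with $\nu<1$, it is empty for large $a$.
- The third sum equals $\sum_j(\Delta_j/b_j)^{r-1}\Delta_jb_j^{-r-1}=o(a^{-r})$.

Let $s_*$ be the smoothness exponent in the statement being proved, and take $\Omega=a^{r/s_*}$. The bracket in (A.5) is then bounded. With $s=s_*$, we obtain $\sup_{a'}\|\Pi f-P_{a'}f\|\le Ca^{-r}\|f\|_{(s_*)}$ for every function $f\in\mathcal W^{s_*}$. For Schwartz functions, the choice $s=2r$ improves this to $o(a^{-r})$. These are dense, so the improved bound holds for every $f\in\mathcal W^{s_*}$.

Since $\gamma r<1$, averaging over $n$ gives $\|\mathbb Ef_N-P_{a_N}f\|=o(a_N^{-r})$. Now apply (1). ∎

The variance involves $\Pi^*\Pi$. We therefore use the chain (5) along the resolutions $b_0,\dots,b_J,\dots,b_0$. That is, $\alpha_i=b_{\min(i,2J-i)}$ for $0\le i\le2J$. Define a reference path by

$$y_0=Y_0,\qquad t_j=y_j/b_j,\qquad y_{j+1}=y_j-\Delta_j\mu(t_j).$$

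Equivalently,

$$t_{j+1}=t_j-\frac{\Delta_j}{b_{j+1}}\big(t_j+\mu(t_j)\big). \tag{A.6}$$

Put $j(i)=\min(i,2J-1-i)$, $d_i=\alpha_{i+1}-\alpha_i=\pm\Delta_{j(i)}$, and $S_i=Y_i-y_{\min(i,2J-i)}$. Then $S_0=0$, $S_{2J}=Y_{2J}-Y_0$, and

$$S_{i+1}=S_i-d_i\big(K_i-\mu(t_{j(i)})\big),\qquad \Big|\frac{Y_i}{\alpha_i}-t_{j(i)}\Big|\le\frac{|S_i|+C|d_i|}{a}. \tag{A.7}$$

Let $\mathbb P$ be the law of $(K_i)_{i<2J}$. Let $\mathbb Q$ be the law under which these variables are independent, with $K_i\sim w(t_{j(i)})$. We use the Hellinger distance $\mathsf H$, defined by $\mathsf H^2(\mathbb P,\mathbb Q)=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. Its square is at most the Kullback–Leibler divergence $\mathrm{KL}$, and every event $E$ satisfies

$$\mathbb P(E)\le2\mathbb Q(E)+2\mathsf H^2(\mathbb P,\mathbb Q). \tag{A.8}$$

**LEMMA A.2.** *There is $\epsilon_0\in(0,1)$ with the following property. Suppose that $b_J\le Ma$, $t:=|Y_0|/a\in(0,3/5]$, and $(b_J/a-1)t^{2r}\le\epsilon_0$. Put $\Delta=\max_j\Delta_j$ and $\lambda=Jt^{2r}$. Then, with constants depending only on $r$ and $M$,*

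$$|y_j-y_0|\le C(b_J-a)t^{2r+1},\qquad \mathbb E_{\mathbb Q}S_i^2\le C\lambda\Delta^2,\qquad \mathsf H^2(\mathbb P,\mathbb Q)\le C\epsilon,$$

*where $\epsilon:=(\lambda+\lambda^2)\Delta^2/(at)^2$.*

**Proof.** As long as $|y_j-y_0|\le|y_0|/8$, (A.2) gives $|\mu(t_j)|\le Ct^{2r+1}$, with $C$ depending only on $r$. For small $\epsilon_0$, induction shows that this condition persists and proves the first bound. Under $\mathbb Q$, $S_i$ is a sum of independent centered variables, so the second bound follows from (A.2).

Let $\mathbb P'$ follow the transitions of $\mathbb P$ until $|S_i|$ first exceeds $|y_0|/8$, and those of $\mathbb Q$ from then on. Before that time, $Y_i/\alpha_i$ and $t_{j(i)}$ have the same sign, and their moduli lie in $[3t/(4M),5t/4]\subset(0,3/4]$. For two such arguments $t'$ and $t''$, (A.1) and $\sum_kw_k=1$ give

$$\mathrm{KL}\big(w(t')\,\|\,w(t'')\big)\le\sum_k\frac{(w_k(t')-w_k(t''))^2}{w_k(t'')}\le Ct^{2r-2}(t'-t'')^2 .$$

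By the chain rule and (A.7),

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le CJt^{2r-2}(\lambda+1)\Delta^2/a^2=C\epsilon .$$

By Kolmogorov's maximal inequality, the event $\{\max_i|S_i|>|y_0|/8\}$ has $\mathbb Q$-probability at most $C\epsilon$. By (A.8), the same holds under $\mathbb P'$. The laws $\mathbb P$ and $\mathbb P'$ agree off this event, so $\mathsf H^2(\mathbb P,\mathbb P')\le C\epsilon$. The triangle inequality gives the third bound. ∎

Under Assumption 2, if $a'/a$ stays bounded then $J\Delta\le Ca$. Lemma A.2 then implies

$$\mathsf H(\mathbb P,\mathbb Q)\to0\qquad\text{whenever } a\to\infty\text{ and }t\to0. \tag{A.9}$$

**LEMMA A.3.** *Under the assumptions of Proposition 2.2, the following hold.*

*(i) For large $a$ and $a'>a$, with $\theta=\min(a'/a-1,1)$,*

$$V_f(a,a')\le Ca^{1-q/(2r)}\theta^{-1/(2r)}.$$

*(ii) If $a\to\infty$ and $a'/a\to\rho\in(1,\infty)$, then*

$$\frac{V_f(a,a')}{a^{1-q/(2r)}}\to\int f(x)\int_I\psi(\omega,x)\,d\omega\,dx .$$

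*Here $I=\mathbb R$ if $\nu<2$ and $I=[-1/2,1/2]$ otherwise. With $\tau=(1-\rho^{q-2r})/(2r-q)$,*

$$\psi(\omega,x)=\begin{cases}\exp\{-2\tau\omega^{2r}D_\nu(x)\},&\nu<2,\\ \exp\{-4\pi^2\kappa x^2\Sigma(\omega,\rho)\},&\nu=2,\\ 1,&\nu>2.\end{cases}$$

**Proof.** In Steps 1–4 we replace $f$ by $|A|^2$, where $\hat A$ is bounded and supported in $[-R,R]$, with $R\ge1$. In Steps 3 and 4, $\hat A$ is also smooth. We take $a\ge10R$.

*Step 1: Reduction to the chain.* Let $(\phi_m)$ be an orthonormal basis of $\mathcal M_{a'}$. Then $\|\Pi\delta_x\|^2=\sum_m|\Pi^*\phi_m(x)|^2$. Plancherel's theorem, applied to each $A\,\overline{\Pi^*\phi_m}$, gives

$$V_{|A|^2}(a,a')=\int_{-a/2}^{a/2}G(y)\,dy,\qquad G(y):=\sum_{l\in\mathbb Z}\|\Pi(Ae_{y+la})\|^2 . \tag{A.10}$$

Appending projections to $\Pi$ can only decrease $G$. When $J=0$, formula (6) and $\sum_lw_0(t+l)=1$ give $G=\|A\|^2$. Thus $G\le\|A\|^2$ always.

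Applying (6) to $\Pi^*\Pi$ yields

$$G(y)=\int\overline{\hat A(\xi)}\;\mathbb E_{y+\xi}\sum_l\Big(\frac{Z_{2J}}{y+\xi+la}\Big)^r\hat A(Z_{2J}-y-la)\,d\xi .$$

Let $2R\le|y|\le a/2$. At most one $l$ contributes, and for it the ratio is $1+O(1/|y|)$. Moreover, $Z_{2J}-y\equiv\xi+S_{2J}$ modulo $a$. Hence

$$G(y)\le C\sup_{|\xi|\le R}\mathbb P_{y+\xi}\big(|S_{2J}|\le2R\ \text{ or }\ |S_{2J}|\ge a/2\big) \tag{A.11}$$

and

$$G(y)=\int\overline{\hat A(\xi)}\,\mathbb E_{y+\xi}\hat A(\xi+S_{2J})\,d\xi+O\Big(\frac1{|y|}+\sup_{|\xi|\le R}\mathbb P_{y+\xi}(|S_{2J}|\ge a/2)\Big). \tag{A.12}$$

*Step 2: An integrable bound.* We claim that

$$G(y)\le C\big(1+\theta a^q|y/a|^{2r}\big)^{-2/5},\qquad|y|\le a/2 . \tag{A.13}$$

This is immediate if $q=0$, so let $\nu<2$. Let $J^*$ be the largest index with $b_{J^*}\le\min\{a',(1+\epsilon_0)a\}$. For large $a$, we have $J^*\geq1$, the steps up to $J^*$ are all of order $\Delta\asymp a^{1-\nu}$, and $J^*\asymp\theta a/\Delta$. Put $m=\min(\Delta,1)$. Then $m^2a/\Delta\asymp a^q$, and so

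$$\Lambda:=m^2J^*|y/a|^{2r}\asymp\theta a^q|y/a|^{2r}.$$

We may assume $\Lambda\ge1$, which forces $|y|\ge2R$ for large $a$. By monotonicity of $G$, we may shorten $\Pi$ to its first $J\le J^*$ steps. Choose the least $J$ for which $L:=m^2J|y/a|^{2r}\ge\Lambda^{4/5}$. Then $L\le2\Lambda^{4/5}$.

Lemma A.2 applies at every starting point $y+\xi$ with $|\xi|\le R$. Here $t\asymp|y|/a$ and $\lambda\asymp L/m^2\geq1$, so

$$\epsilon\le C\Big(\frac{L\Delta}{m^2at}\Big)^2\le C\frac{L^2}{\Lambda^2},\qquad\mathbb Q(|S_{2J}|\ge a/2)\le C\epsilon .$$

We now use the Kolmogorov–Rogozin inequality (Esseen, 1966). Let $\mathcal C(U,\ell)$ denote the supremum, over intervals of length $\ell$, of the probability that $U$ lies in the interval. For independent $U_i$ and $0<\ell_i\le\ell$,

$$\mathcal C\Big(\sum_iU_i,\ell\Big)\le C\ell\Big(\sum_i\ell_i^2\{1-\mathcal C(U_i,\ell_i)\}\Big)^{-1/2}.$$

Under $\mathbb Q$, take $U_i=d_iK_i$, $\ell_i=\min(|d_i|/2,1)$, and $\ell=4R$. An interval of length $\ell_i$ contains at most one atom of $U_i$. By (A.1), $1-\mathcal C(U_i,\ell_i)\ge t^{2r}/C$. Therefore $\mathbb Q(|S_{2J}|\le2R)\le CL^{-1/2}$.

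By (A.8) and (A.11),

$$G(y)\le C(L^{-1/2}+L^2/\Lambda^2)\le C\Lambda^{-2/5}.$$

This proves (A.13). Since $4r/5>1$, integration gives (i) for $|A|^2$. By dominated convergence in (A.10), part (ii) for $|A|^2$ will follow once we show that

$$G(y)\to\int|A(x)|^2\psi(\omega,x)\,dx\qquad\text{for } y=\omega a^{1-q/(2r)},\quad \omega\in I\setminus\{0\}. \tag{A.14}$$

*Step 3: The limit for $\nu<2$.* Here $t\to0$. By (A.9), we may replace $\mathbb P$ by $\mathbb Q$ in (A.12). The remainder there vanishes because $\mathbb E_{\mathbb Q}S_{2J}^2=o(a^2)$. The two halves of the chain have matching jump laws under $\mathbb Q$, so

$$\mathbb E_{\mathbb Q}e^{-2\pi ixS_{2J}}=\prod_{j<J}\Big(1-\sum_{k,l}w_k(t_j)w_l(t_j)\{1-\cos2\pi(k-l)\Delta_jx\}\Big).$$

By (A.1), the terms with $k=0$ or $l=0$ sum to $2t_j^{2r}D(\Delta_jx)(1+O(t))$. The others sum to $O(t^{4r}D(\Delta_jx))$, since $1-\cos(z-z')\le2(1-\cos z)+2(1-\cos z')$. Lemma A.2 gives $t_j\sim y/b_j$ uniformly in $j$. The product is therefore

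$$\exp\Big(-(2+o(1))\,\omega^{2r}a^{2r-q}\sum_jb_j^{-2r}D(\Delta_jx)\Big).$$

We show that $a^{2r-q}\sum_jb_j^{-2r}D(\Delta_jx)\to\tau D_\nu(x)$ in measure on bounded sets. For $\nu=1$, this is a Riemann sum with $\Delta_j\to\kappa$. For $1<\nu<2$, it is a Riemann sum after using $D(z)\sim4\pi^2\zeta(2r-2)z^2$ as $z\to0$.

For $\nu<1$, the constant term $2\zeta(2r)$ of $D$ gives the stated limit. To handle the other terms, let $\pi_j\propto b_j^{-2r}$ be probability weights. For $k\ne0$,

$$\int\Big|\sum_j\pi_je^{2\pi ik\Delta_jx}\Big|^2e^{-\pi x^2}dx=\sum_{j,j'}\pi_j\pi_{j'}e^{-\pi k^2(\Delta_j-\Delta_{j'})^2}\to0 .$$

Indeed, for each $\eta>0$, the difference $|\Delta_j-\Delta_{j'}|$ tends to infinity uniformly over pairs with $|b_j-b_{j'}|\ge\eta a$. The remaining pairs have total weight $O(\eta)+o(1)$. The Fourier series of $D$ converges absolutely, so the claim follows.

Since $A\in L^1$, we conclude that

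$$\mathbb E_{\mathbb Q}\hat A(\xi+S_{2J})\to\int A(x)\psi(\omega,x)e^{-2\pi ix\xi}dx .$$

Then (A.12) and Parseval's identity give (A.14).

*Step 4: The limit for $\nu\ge2$.* We work under $\mathbb P$. The variables $U_i=K_i-\mu(Y_i/\alpha_i)$ are martingale differences with bounded conditional variances. The function $\mu$ is Lipschitz, so (A.7) gives

$$(\mathbb ES_i^2)^{1/2}\le C\Big(\sum_ld_l^2\Big)^{1/2}+\frac Ca\sum_{l<i}|d_l|\big\{(\mathbb ES_l^2)^{1/2}+|d_l|\big\}.$$

Since $\sum_l|d_l|\le Ca$, Gronwall's inequality yields

$$\max_i\mathbb ES_i^2\le C\sum_ld_l^2\le Ca^{2-\nu}.$$

For $\nu>2$, this and (A.12) prove (A.14).

For $\nu=2$, put $\bar t_i=t_{\min(i,2J-i)}$ and expand (A.7):

$$S_{i+1}=\Big(1-\frac{d_i\mu'(\bar t_i)}{\alpha_i}\Big)S_i-d_iU_i+O\Big(\frac{|d_i|S_i^2}{a^2}+\frac{d_i^2}{a}\Big).$$

The remainders have total expected modulus $O(1/a)$. Let $z_i=\log(\alpha_i/a)$. The recursion (A.6) is an Euler scheme, so $\bar t_i-t(z_i)\to0$ uniformly, where $t(\cdot)$ is the solution used to define $\Sigma$. In the product of the linear factors after step $i$, the outward and return factors at resolutions above $\alpha_i$ cancel up to $1+o(1)$. Hence

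$$S_{2J}=-\sum_i(1+o(1))\exp\Big(\int_0^{z_i}\mu'(t(z))\,dz\Big)d_iU_i+o_{\mathbb P}(1),$$

where the $o(1)$ terms are deterministic and uniform.

The conditional variance of $U_i$ is $\sigma^2(\bar t_i)+O(|S_i|/a)$, and $d_i^2\sim\kappa|z_{i+1}-z_i|$. The conditional variances of the terms in the sum therefore add up to $2\kappa\Sigma(\omega,\rho)+o_{\mathbb P}(1)$. By (A.1) and periodicity, the conditional probability that $|U_i|>k$ is uniformly $O(k^{1-2r})$. As $r\geq2$ and $\max_i|d_i|\to0$, the Lindeberg condition holds. The martingale central limit theorem gives $S_{2J}\Rightarrow\mathcal N(0,2\kappa\Sigma(\omega,\rho))$. Now (A.12) gives (A.14).

*Step 5: General $f$.* Let $A_0(x)=\sin(\pi x)/(\pi x)$. Then

$$(1+x^2)^{-1}\le C\{A_0(x)^2+A_0(x-1/2)^2\}.$$

Since $V_F$ is monotone in $F$, Step 2 proves (i) for $F=(1+x^2)^{-1}$, and hence for $f$.

The limit in (ii) is finite for this $F$. Indeed, $D(x)\ge2(1-\cos2\pi x)$, so the singularities of $D_\nu^{-1/(2r)}$ have order at most $1/r<1$.

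Finally, $(1+|x|)\sqrt{f(x)}$ is continuous and vanishes at infinity. For every $\eta>0$ we can therefore find $A$ with $\hat A\in C_c^\infty$ and $|f-|A|^2|\le\eta(1+x^2)^{-1}$. Letting $\eta\to0$ proves (ii). ∎

**Proof of Proposition 2.2.** By (A.3),

$$\frac{N\,\mathrm{IV}_N}{a_N^{1-q/(2r)}}=\int_0^1\frac{V_f(a_{\lceil uN\rceil},a_N)}{a_N^{1-q/(2r)}}\,du+o(1).$$

Lemma A.3(ii), with $\rho=u^{-\gamma}$, gives the pointwise limit of the integrand. For $\nu\ge2$ the integrand is bounded, which proves (i) and (ii).

Let $\nu<2$. By Assumption 2, the indices $n$ with $a_n=a_N$ form a fraction $O(a_N^{-\nu})$ of all indices. They contribute $O(a_N^{q/(2r)-\nu})=o(1)$. If $n\ge N/2$ and $a_n<a_N$, then

$$c(N^\gamma-n^\gamma)\le a_N-a_n+O(a_N^{1-\nu})\le C(a_N-a_n).$$

For $n<N/2$, the quantity $\theta$ is bounded below. By Lemma A.3(i), the rest of the integrand is thus at most $C(1-u)^{-1/(2r)}$. Part (iii) follows from dominated convergence and

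$$\int_{\mathbb R} e^{-z\omega^{2r}}d\omega=2\Gamma\Big(1+\frac1{2r}\Big)z^{-1/(2r)}.\qquad∎$$

**Proof of Proposition 2.3(ii).** Choose $\eta$ with $r/s_\nu<\eta<r/s$, so that $\eta<1$, and put $y=a_N^\eta$. We first show that, for each $A\in L^2$ and $u\in(0,1)$,

$$\langle\Pi_{\lceil uN\rceil,N}(Ae_y),Ae_y\rangle\to0 . \tag{A.15}$$

By density, we may assume that $\hat A$ is bounded and supported in $[-R,R]$. Let $a=a_{\lceil uN\rceil}$ and $a'=a_N$.

If $s_\nu=2r^2/(2r-q)$, then $a^q(y/a)^{2r}\to\infty$. In this case (A.13) gives $\|\Pi(Ae_y)\|^2\le G(y)\to0$.

Otherwise, $s_\nu=r+1/2$ and $2-\nu\le q<2r/(2r+1)$. Start the chain at $y+\xi$, with $|\xi|\le R$. Then $t\to0$, while $T:=at^{2r+1}\to\infty$ and $T=o(a)$. By (A.2) and Lemma A.2,

$$y_J-y_0\asymp T,\qquad \mathbb E_{\mathbb Q}S_J^2\le Ca^{2-\nu}t^{2r}\le CT^{2r/(2r+1)}.$$

By (A.9), $Y_J-y\asymp T$ with $\mathbb P$-probability tending to one, uniformly in $\xi$. Since $Z_J\equiv Y_J$ modulo $b_J$, we get $\mathbb P(|Z_J-y|\le R)\to0$. Formula (6), applied to $\Pi^*$, now proves (A.15).

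Fix a nonzero $A\in C_c^\infty(0,1)$, and put $\bar\Pi_N=N^{-1}\sum_{n\le N}\Pi_{n,N}$. By (A.15) and bounded convergence,

$$\liminf_N\|\bar\Pi_N(Ae_y)-Ae_y\|\ge\|A\| .$$

On the other hand, $\|Ae_y\|_{H^s}\le Ca_N^{\eta s}=o(a_N^r)$. The operators $g\mapsto a_N^r(\bar\Pi_Ng-g)$, from the $H^s$ functions supported in $[0,1]$ to $L^2$, therefore have unbounded norms. By the uniform boundedness principle, some such $g$ satisfies

$$\limsup_Na_N^r\|\bar\Pi_Ng-g\|=\infty .$$

Passing to its real or imaginary part, we may take $g$ real. It is bounded because $s>1/2$.

Choose a nonnegative $\chi\in C_c^\infty(\mathbb R)$ with $\chi>|g|$ on $[0,1]$. Part (i) gives $\|\bar\Pi_N\chi-\chi\|=O(a_N^{-r})$. Since $\mathbb Ef_N=\bar\Pi_Nf$, the density proportional to $\chi+g$ has the required property. ∎
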